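# The Data Cost of Learning over Tree Tiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a tree a learner may have to see in order to identify a *2-factor multi tier-based strictly local* (2FMTSL) tree language. Over $n$ symbols, the answer is $2^{n^{\Theta(n)}}$ nodes. The lower bound holds for every learner, so the class is not identifiable in polynomial time and data, contrary to an earlier claim. If each tier symbol can block a dependency on its own, the cost falls to $n^{\Theta(n)}$. If, in addition, no constraint mentions the root marker, it falls to $O(n^3)$. The same construction shows that deciding whether a grammar meets the conditions defining 2FMTSL is EXPTIME-complete.

**Keywords:** Formal learning · Characteristic samples · Tree languages · Subregular syntax · Tiers · Lower bounds

## 1 Introduction

A learner with positive data discovers that a configuration is allowed by seeing it inside a well-formed structure. When many constraints hold at once, that structure must satisfy all of them. How large can the constraints force it to be?

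This paper answers the question for the 2FMTSL tree languages of Swanson [12]. Their grammars ban pairs of symbols from being mother and daughter, or adjacent sisters, on a tier. Two further conditions, *constraint uniqueness* and *tier-element independence*, let the algorithm MT2SLIA recover the tiers from a representative sample. Lemma 1 of [12] bounds the total size of that sample by $O(n^3)$ for $n$ symbols, and Theorem 1 there concludes identification in polynomial time and data. That argument counts the configurations the sample must exhibit, but omits the context needed to make them well-formed. Table 1 gives the cost with context included.

| Grammars | Nodes needed by the best learner |
|---|---|
| 2FMTSL, with or without root constraints | $2^{n^{\Theta(n)}}$ |
| Each blocker works alone | $n^{\Theta(n)}$ |
| Each blocker works alone, no root constraints | $O(n^3)$ |

*Table 1. Worst-case sample size. Theorem 1 also gives the dependence on grammar size.*

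Related work on tiers includes learners for one tier [6], for several tiers over strings [10], and for arbitrary intersections of tier-based 2-local languages [13]. We know of no comparable lower bound for these classes. The argument from two languages that differ only on large objects is de la Higuera's [4]. Large models and hard satisfiability problems are familiar for intersections of tree automata [11] and two-variable logics [2, 8], and doubly exponential characteristic samples are known to suffice for temporal logic [9]. The difficulty here is the weakness of the formalism. There are no hidden states or leaf markers, each pair of symbols gets one tier per relation, and independence restricts how constraints can feed one another.

Section 2 fixes definitions. Section 3 builds a counter from dominance constraints, and Sec. 4 uses sibling constraints to make it branch. Section 5 proves the matching bounds, Sec. 6 treats the decision problem, and Sec. 7 concludes.

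## 2 Preliminaries

**Trees.** Trees are finite, ordered, unranked and labeled in $\Sigma$. The size of a tree is its number of nodes. A word is identified with a non-branching tree, or *chain*. The *tag string* of $x(t_1,\dots,t_k)$ consists of an opening tag $x$, the tag strings of $t_1,\dots,t_k$, and a closing tag $\bar x$.

**2-paths.** Let $u,v$ be nodes labeled $x,y$. If $u$ properly dominates $v$, they exhibit the 2-path $\langle x\lhd y,I\rangle$, where $I$ is the set of labels strictly between them. Here $u$ may be a marker $\rtimes$ placed above the root. If $u$ precedes $v$, they exhibit $\langle x\prec y,I\rangle$, where $I$ is the set of symbols with a tag strictly between the closing tag of $u$ and the opening tag of $v$. These are the *intervener sets* of [12]. A *factor* $x\lhd y$ or $x\prec y$ is *attested* if it occurs with $I=\varnothing$.

**Grammars.** A *constraint* $[x\,R\,y\mid B]$ consists of a factor and a set $B\subseteq\Sigma\setminus\{x,y\}$ of *blockers*. Its *tier* is $T=(B\cup\{x,y\})\setminus\{\rtimes\}$. It is violated by any 2-path $\langle x\,R\,y,I\rangle$ with $I\cap T=\varnothing$. Thus a sibling constraint bans adjacent tier siblings, as in [12].

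A grammar $G$ is a set of constraints, and $L(G)$ is the set of trees violating none of them. The size of $G$ is the sum of its tier sizes. A factor is *free* if no constraint bans it.

**Definition 1 (after [12]).** *$G$ is a 2FMTSL grammar if it meets two conditions.*

1. ***Constraint uniqueness:*** *every factor not attested in $L(G)$ is banned by exactly one constraint.*
2. ***Tier-element independence:*** *every blocker $\sigma$ of a constraint occurs in an intervener set for its factor in $L(G)$. Moreover, every smallest such set containing $\sigma$ consists of blockers that occur in no smaller intervener set for that factor.*

*It is* strong *if $\{\sigma\}$ itself is always such a set. A grammar is* root-free *if no constraint mentions $\rtimes$.*

The wording in [12] can also be read as allowing the factor's own symbols in these smallest sets. All our results hold under either reading.

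**Samples.** A learner maps an alphabet and a finite set of trees to a grammar, with no limit on computation. A set $D\subseteq L$ is *characteristic* for $L$ if the learner returns a grammar for $L$ on every finite $D'$ with $D\subseteq D'\subseteq L$. The *data cost* of a class is the least $N$ such that some learner has a characteristic sample of total size at most $N$ for every language in it. Identification in polynomial time and data requires samples polynomial in the size of the target grammar [4].

*Example 1.* Take $[\rtimes\lhd s\mid a]$, $[a\lhd t\mid e]$ and $[\rtimes\lhd e\mid b]$. The factor $s\lhd t$ is free. But $s$ needs an $a$ above it, $a$ and $t$ need an $e$ between them, and $e$ needs a $b$ above it. A smallest witness is the chain $baest$, which already exceeds the three nodes allotted in [12].

We will use the following fact throughout.

**Lemma 1.** *Let a tree satisfy $[x\,R\,y\mid B]$. Suppose that $R=\lhd$, or $x=y$, or no $x$-node and $y$-node of the tree are related by dominance. Then every intervener set for $x\,R\,y$ in the tree contains a blocker.*

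*Proof.* Take a 2-path without blockers, and move its second endpoint back to the first $y$ after its first endpoint. For $R=\lhd$, the preceding tier element is $x$, which is a violation. For $R=\prec$, the preceding tier tag is $\bar x$, again a violation, unless $x\ne y$ and that tag is $x$ or $\bar y$. In the first case an $x$-node dominates the $y$-node. In the second, a $y$-node dominates the first endpoint. ∎

## 3 Counting on Tiers

Call a constraint $[x\,R\,y\mid B]$ *simple* in a grammar if $x\,R\,\sigma$ and $\sigma\,R\,y$ are free for all $\sigma\in B$. This local condition will give us independence.

A *word grammar* is a root-free grammar with only dominance constraints, written $[xy\mid B]$. It is *simple* if all its constraints are simple and no factor is banned twice. A word is *full* if it satisfies the grammar and contains every letter of the alphabet. We will force full words to be long, using the following intermediate model.

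**Definition 2 (Switch system).** *A switch system has ordinary letters and binary switches. Each switch $X$ contributes two more letters, $X^0$ and $X^1$. A* run *is a word together with switch values at every moment before, between and after its letters. The letter $X^b$ changes $X$ from $1-b$ to $b$, and nothing else changes $X$. Runs must obey the system's tests and gates.*

1. *An ordinary letter may* test *$X=b$, for at most one $b$ per switch. It can then occur only while $X=b$.*
2. *An ordered pair $(X,Y)$ of distinct switches may carry one* gate, *with sets $K_0,K_1$ of ordinary letters as* keys. *No letter of $K_b$ may test $X$ or $Y$ for $1-b$. Whenever $(X,Y)$ takes the values $(1,0),(b,b),(0,1)$ in succession, a letter of $K_b$ must occur while the value is $(b,b)$.*

A pair of switches in effect remembers which of the two was last the larger. This memory uses no additional letters, which is how $n$ symbols will come to store order $n\log n$ bits.

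**Lemma 2.** *Every switch system has a simple word grammar whose full words are exactly the words of runs that use every letter. Its size is linear in the number of switches, tests, gates and key occurrences.*

*Proof.* Use the following constraints.

- For a switch $X$: $[X^bX^b\mid X^{1-b}]$ for $b=0,1$.
- For a letter $a$ testing $X=b$: $[X^{1-b}a\mid X^b]$ and $[aX^b\mid X^{1-b}]$.
- For a gate: $[X^0Y^1\mid \{X^1,Y^0\}\cup K_0]$ and $[Y^1X^0\mid \{X^1,Y^0\}\cup K_1]$.

The first group says that $X^0$ and $X^1$ alternate. Since they occur, this determines $X$ at every moment. The second says that the last $X$-letter before $a$, if any, is $X^b$, and the next, if any, is $X^{1-b}$. One of the two exists, so this is the test. The third restates the gate for $b=0$ and $b=1$.

No factor is banned twice. The factors $X^bX^{1-b}$ and $X^bY^b$ with $X\neq Y$ are free. So are $X^ba$ and $aX^{1-b}$, unless $a$ tests $X=1-b$. These are all the factors that simplicity requires. ∎

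The next system behaves like a reflected Gray code in a large base. Binary Gray codes were used to force long plans by Bäckström and Nebel [1].

**Lemma 3.** *For $k\ge1$ and $m\ge3$ there is a simple word grammar $H_{k,m}$ with $O(k+m)$ letters and size $O(km)$ that has a full word, and in which every full word contains a certain letter $p$ at least $(m-1)^k/2$ times.*

*Proof.* Apply Lemma 2 to the following system with switches $X_1,\dots,X_k,Y_1,\dots,Y_m$.

- For $j<m$, a letter $v_j$ tests $Y_j=1$ and $Y_{j+1}=0$. These two switches have keyless gates in both directions.
- For $1\le i\le k+1$ and $b\in\{0,1\}$, a letter $u_{i,b}$ tests $Y_j=b$ for all $j$. If $i>1$, it also tests $X_{i-1}=1-b$.
- Each $X_i$ and $Y_j$ have gates in both directions, with $K_b=\{u_{i,b}\}$ and $K_{1-b}=\varnothing$, where $b=j\bmod2$.

*Length.* Consider a run using every letter. Since $v_j$ occurs, $(Y_j,Y_{j+1})$ is $(1,0)$ at some moment, so it is never $(0,1)$. Hence $Y_1\ge\dots\ge Y_m$ throughout.

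Let $A_i$ count the changes of letter in the projection of the word onto $\{u_{i,0},u_{i,1}\}$. Then $A_{k+1}\ge1$. For $i\le k$, consider the interval between a $u_{i+1,b}$ and a $u_{i+1,1-b}$ that form one such change. In it, every pair $(X_i,Y_j)$ goes from $(1-b,b)$ to $(b,1-b)$. Let $t_j$ be the first moment of the interval at which it has the latter value. Because the $Y_j$ are ordered, $t_1,\dots,t_m$ is a monotone sequence.

By the gates, $t_j$ is immediately preceded by a stretch $J_j$ of the interval in which $X_i=Y_j=j\bmod 2$ and the letter $u_{i,\,j\bmod2}$ occurs. The stretches $J_j$ and $J_{j+1}$ are disjoint, since $X_i$ differs on them. So $J_1,\dots,J_m$ occur in increasing or decreasing order, and their keys alternate. Thus $A_i\ge(m-1)A_{i+1}$, and $A_1\ge(m-1)^k$. Take $p=u_{1,0}$.

*Existence.* We build a run while maintaining a vector $\alpha\in\{0,\dots,m\}^k$. Initially $\alpha$ and all switches are zero. With the conventions $Y_0=1$ and $Y_{m+1}=0$, we keep
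$$Y_1\ge\dots\ge Y_m,\qquad Y_{\alpha_i}\ge X_i\ge Y_{\alpha_i+1}\quad(1\le i\le k).$$
For fixed $\alpha$, these valuations are the up-sets of a partial order on the switches. We can therefore move among them one switch at a time.

Suppose $i=1$ or $\alpha_{i-1}=bm$. Then we can set every switch to $b$, except that $X_{i-1}=1-b$ if $i>1$, and write $u_{i,b}$. At that point, if $i\le k$, we allow $\alpha_i$ to move between $j-1$ and $j$ for a $j\equiv b\pmod 2$. The inequalities still hold.

All gates are obeyed. Indeed, $(X_i,Y_j)$ can pass between its two unequal values only if $\alpha_i$ crosses between $j-1$ and $j$, and this happens only at the proper key.

By induction on $i$, we can give $\alpha_i$ any value while changing only $\alpha_1,\dots,\alpha_i$: before each step, move $\alpha_{i-1}$ to the required extreme. So every $u_{i,b}$ can be written. Finally, going from all zeros to all ones and back uses every switch letter and lets us write every $v_j$. ∎

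## 4 Branching Construction

No single constraint can require a node to have a daughter, let alone two. We first describe the branching we want, and then show that constraints can jointly enforce it.

**Definition 3 (Plan).** *Let $H$ be a word grammar over $\Gamma$ with four distinguished letters $p,q,l,r$. Call labels outside $\Gamma$* blanks. *A* plan *for $H$ is a tree such that:*

- *(P1) every root-to-leaf branch spells a full word when blanks are omitted;*
- *(P2) the leftmost branch descending from any $p$-node contains no $r$;*
- *(P3) the rightmost branch descending from any $q$-node contains no $l$.*

**Lemma 4.** *Extend $H_{k,m}$ by letters $q,l,r$ and constraints $[pp\mid q]$ and $[qq\mid l,r]$. The result $H^+_{k,m}$ is simple and has a plan without blanks. Every plan for it has at least $2^{(m-1)^k/4-1}$ leaves.*

*Proof.* The factor $pp$ was free, and simplicity never needs a factor $xx$ to be free. So the extension is simple. For a plan, take the chain $lr\omega$ with $\omega$ full for $H_{k,m}$. Working upwards, replace each subtree $p(t)$, where $t$ may be empty, by $p(q(l(t),r(t)))$.

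In any plan, let $p_1,\dots,p_N$ be the $p$-nodes on a branch. Between $p_{2i-1}$ and $p_{2i+1}$ there are two $q$'s, and so a $q$ followed later by $l$ or $r$. By (P2) or (P3), some node at or below $p_{2i-1}$ and above $p_{2i+1}$ has at least two daughters. Every branch therefore passes at least $N/2-1\ge(m-1)^k/4-1$ branching nodes, which gives the bound. ∎

Independence permits blockers that always occur together, and the next gadget uses this. Given $A=\{a_1,\dots,a_h\}$ and fresh symbols $E=\{e_1,\dots,e_h\}$, the *cycle* for $x\,R\,y$ over $A$ consists of the *main constraint* $[x\,R\,y\mid A\cup E]$ and the constraints
$$[a_i\,R\,y\mid e_i],\qquad[x\,R\,e_i\mid a_{i+1}]\qquad(\text{indices modulo }h).$$

Now let $H$ be a simple word grammar over $\Gamma\supseteq\{p,q,l,r\}$. With fresh symbols, put
$$\Delta=\Gamma\cup E\cup\{c,f,z,d,o,z',d',o'\},\qquad\Sigma=\Delta\cup E'\cup\{s,s',\rho\},$$
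where $|E|=|\Gamma|$ and $|E'|=|\Delta|$. The grammar $G_H$ has five groups of constraints.

1. The constraints of $H$.
2. The cycle for $c\lhd f$ over $\Gamma$, using $E$, and the cycle for $s\prec s'$ over $\Delta$, using $E'$.
3. Constraints without blockers on the following factors:
   - $x\lhd a$ for $x\in\{f,z,d,o,z',d',o',s,s'\}$ and $a\in\Sigma$, so these $x$ label only leaves;
   - $a\lhd s$ and $a\lhd s'$ for $a\in\Sigma\setminus\{\rho\}$;
   - $p\lhd o$, $\ p\prec o$, $\ q\lhd o'$, $\ o'\prec q$, $\ c\prec f$ and $f\prec c$.
4. $[o\prec p\mid z]$, $[f\prec p\mid z]$, $[p\prec p\mid z]$, $[z\prec r\mid f]$, $[r\prec r\mid d]$, $[z\prec d\mid f]$.
5. Their mirror images: $[q\prec o'\mid z']$, $[q\prec f\mid z']$, $[q\prec q\mid z']$, $[l\prec z'\mid f]$, $[l\prec l\mid d']$, $[d'\prec z'\mid f]$.

This grammar is root-free, has $O(|\Gamma|)$ symbols, and exceeds $H$ in size by $O(|\Gamma|)$.

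Call a tree of $L(G_H)$ *critical* if some $s$ precedes some $s'$ in it. Obtain $G_H^-$ by removing all blockers from the main constraint on $s\prec s'$. By Lemma 1, $L(G_H^-)$ consists of the non-critical trees of $L(G_H)$.

**Lemma 5.** *In $L(G_H)$, every intervener set for the factor of a main constraint contains all of its blockers. Every critical tree contains a plan for $H$.*

*Proof.* Suppose an $s$ precedes an $s'$. Both are leaves with only $\rho$'s above them. So a node labeled in $\Delta\cup E'$ with one tag between them has both tags there. By Lemma 1, the main constraint supplies such a node. The cycle then turns each $a_i$ into an $e'_i$, and each $e'_i$ into an $a_{i+1}$, still between $s$ and $s'$. Hence all of $\Delta\cup E'$ intervenes. The same argument along a branch puts all of $\Gamma\cup E$ between any $c$ and any $f$ below it.

A critical tree thus contains $c,f,o$ and $o'$. List the topmost nodes labeled $c$ or $f$ from left to right. By group 3, neighbors in the list have the same label. That label is $c$, since $c$ occurs and $f$ labels only leaves. So some $c$-node has an $f$ below it. Let $P$ be the union of the branches from this node to all the $f$'s below it. Then $P$ satisfies (P1).

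For (P2), read the tag string from left to right, and call the most recent leaf labeled $z$ or $f$ the *current mark*.

*At each opening tag $p$, the current mark exists and is $z$.* By group 3, an $o$ precedes every $p$, so $[o\prec p\mid z]$ supplies a mark. Suppose the current mark is $f$, and take the first opening $p$ after it. No $z$, $f$ or opening $p$ lies between them, so $[f\prec p\mid z]$ forces a $\bar p$ there. Then $[p\prec p\mid z]$ forces a $z$ there, a contradiction.

*At each opening tag $r$, the current mark is not $z$.* Suppose it is, and take the first opening $r$ after it. As before, $[z\prec r\mid f]$ forces an $\bar r$ between them. Then $[r\prec r\mid d]$ forces a $d$, and $[z\prec d\mid f]$ forces an $f$, a contradiction.

Consequently an $f$ occurs between the opening tags of any $p$-node of $P$ and any $r$-node below it. This $f$ lies below the $p$-node, belongs to $P$, and precedes the $r$-node. That proves (P2). The mirror argument with group 5 proves (P3). ∎

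**Lemma 6.** *If $H$ has a plan without blanks, then a critical tree exists, and both $G_H$ and $G_H^-$ are 2FMTSL grammars.*

*Proof.* Hang the chain $e_1\cdots e_{|\Gamma|}f$ below each leaf of the plan. Place the result between leaves $o$ and $o'$, under a new root $c$. Give each $p$ an immediate left sister $z$, and each $r$ an immediate left sister $d$. Give each $q$ an immediate right sister $z'$, and each $l$ an immediate right sister $d'$. Call this tree $t$, and let
$$t^*=\rho(s,t,e'_1,\dots,e'_{|\Delta|},s').$$

Both trees satisfy groups 1–3, by (P1) and because $t$ contains all of $\Delta$. In group 4, the constraints with blocker $z$ or $d$ hold because that blocker immediately precedes every $p$ or $r$, respectively. The other two hold because, after a $z$, the tag string descends the leftmost plan branch from a $p$-node. By (P2), it reaches an $f$ before any $r$ or $d$. Group 5 is symmetric. So $t\in L(G_H^-)$, and $t^*$ is critical.

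In both grammars no factor is banned twice. Each free factor is attested by one of the trees $y$, $x(y)$ and $\rho(x,y)$. This gives constraint uniqueness.

Every constraint other than the main ones is simple. No factor used by $H$ has been newly banned. A cycle for $x\,R\,y$ needs only the factors $a_i\,R\,e_j$, $e_j\,R\,y$ and $x\,R\,a_i$, which are free. Group 4 needs the sibling factors $oz,fz,pz,zp,zf,fr,rd,dr,fd$, which are free, and group 5 is symmetric. So each blocker $\sigma$ of these constraints occurs as a singleton intervener set, in $x(\sigma(y))$ or $\rho(x,\sigma,y)$.

For a main constraint with blocker set $B\ne\varnothing$, every intervener set contains $B$ by Lemma 5, and $B$ itself is exhibited by $t$ or $t^*$. It is therefore the unique smallest intervener set. This gives independence. ∎

## 5 Identification in Doubly Exponential Data

We now show that these constructions are as costly as possible. Let $G$ be any grammar with at most $n$ symbols and size at most $g$, and put
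$$Q=3^n\min(n,\,1+2g/n)^n.$$

After a string of tags, call $[x\prec y\mid B]$ *pending* if the last tag on its tier is $\bar x$. After a chain, call $[x\lhd y\mid B]$ *pending* if the last symbol on its tier is $x$, or, when $x=\rtimes$, if there is none. The *sibling status* and the *dominance status* are the respective sets of pending constraints. Each can be updated one symbol at a time. A constraint is violated exactly when its second symbol is opened while it is pending.

The count below combines the latest appearance record [5] with a standard bound on acyclic orientations (see [7]).

**Lemma 7.** *There are at most $Q$ statuses of each kind.*

*Proof.* For each constraint whose first symbol is $x\neq\rtimes$, join $x$ to the other symbols of its tier. This gives a graph with at most $g$ edges, which we pad to $n$ vertices. Order the symbols by their most recent occurrence, with absent ones first, and orient the edges accordingly.

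The status is determined by this orientation and by whether each symbol's last tag is opening, closing or absent. An acyclic orientation is determined by its out-degrees, since one can repeatedly identify and remove a sink. So there are at most $\prod_v(1+\deg v)$ orientations. This is at most $n^n$, and at most $(1+2g/n)^n$ by the AM–GM inequality. ∎

**Lemma 8.** *Every dominance 2-path of $L(G)$ is exhibited by a chain in $L(G)$ of size at most $Q^2$. Every sibling 2-path of $L(G)$ is exhibited by a tree in $L(G)$ of size $2^{O(Q^5)}$. The 2-paths of $L(G)$ can be listed in exponential time.*

*Proof.* Fix a candidate 2-path. A nondeterministic automaton with $2^n+2$ states can guess its endpoints and check its interveners. Take the product with the relevant status, rejecting violations. For $n\ge2$, which we may assume, this gives an automaton $\mathcal A$ with at most $Q^2$ states.

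Every branch from the root of a well-formed tree is well-formed. So for dominance, a shortest word accepted by $\mathcal A$ suffices.

For siblings, form a context-free grammar with nonterminals $(\delta,\alpha,\beta)$, where $\delta$ is a dominance status and $\alpha,\beta$ are states of $\mathcal A$. Its rules are $(\delta,\alpha,\alpha)\to\varepsilon$ and
$$(\delta,\alpha,\beta)\to x\,(\delta',\alpha',\gamma)\,\bar x\,(\delta,\gamma',\beta).$$
The latter requires that $x$ is permitted in status $\delta$ and leads to $\delta'$, that $x$ takes $\alpha$ to $\alpha'$, and that $\bar x$ takes $\gamma$ to $\gamma'$. Start rules have the same form without the last nonterminal, with $\delta,\alpha$ initial and $\gamma'$ accepting.

This grammar generates exactly the tag strings of the witnesses. A smallest derivation repeats none of the at most $Q^5$ nonterminals along a branch, which gives the size bound. Finally, there are exponentially many candidates, and each needs one emptiness test of exponential size. ∎

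**Lemma 9.** *A 2-path of $L(G)$ with at most one intervening symbol has a witness in $L(G)$ of size at most $Q^2+4$. If $G$ is root-free, five nodes suffice.*

*Proof.* For dominance, use Lemma 8. In the root-free case, use the chain $xy$ or $x\sigma y$, omitting $x$ if it is $\rtimes$.

For siblings, take any witness, and let $v$ be the least common ancestor of the endpoints. Keep only the chain from the root to $v$. If there is no intervener, give $v$ the daughters $x,y$. If the intervener is $\sigma$, give it one of the daughter sequences
$$x,\sigma,y\qquad\quad\sigma(x),y\qquad\quad x,\sigma(y)\qquad\quad\sigma(x),\sigma(y),$$
placing an endpoint below $\sigma$ exactly if it was not a daughter of $v$ before.

Every 2-path of the new tree either occurred in the old one or has an endpoint symbol among its interveners. So the new tree is well-formed. Now shorten the chain until no dominance status repeats, leaving at most $Q$ nodes. If $G$ is root-free, keep only $v$. ∎

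**Theorem 1.** *Let $n$ be sufficiently large and $2n\le g\le n^2$. Among 2FMTSL grammars with at most $n$ symbols and size at most $g$, the data cost is*

1. *$2^{(g/n)^{\Theta(n)}}$ for all grammars, and also for the root-free ones;*
2. *$(g/n)^{\Theta(n)}$ for the strong grammars;*
3. *$O(n^3)$ for the strong root-free grammars.*

*With no bound on size, the same holds with $n$ in place of $g/n$. In particular, neither 2FMTSL nor its strong subclass is identifiable in polynomial time and data.*

*Proof. Upper bounds.* For (1), let the learner return every constraint that its sample satisfies. Take one witness from Lemma 8 for each of the at most $(2n^2+n)2^n$ 2-paths of the target. On any superset of this sample within the target, the learner returns exactly the constraints true of the target, and these define it. This sample is also representative in the sense of [12].

For (2) and (3), let the learner ban each unattested factor, taking as blockers the other symbols seen as singleton intervener sets for it. Every symbol so taken is a true blocker. For a strong grammar it therefore suffices to exhibit each free factor and each blocker's singleton set. That takes $O(n^3)$ witnesses from Lemma 9.

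*Lower bounds.* Suppose $L^-\subsetneq L$ have characteristic samples $D^-$ and $D$. Then $D$ contains a tree of $L\setminus L^-$, since otherwise the learner would have to return both languages on $D\cup D^-$.

Put $k=\lfloor\epsilon n\rfloor$ and $m=3+\lfloor\epsilon g/n\rfloor$. The grammars below have $O(k+m)$ symbols and size $O(km)$. For a small constant $\epsilon>0$ they respect the bounds $n$ and $g$, and $(m-1)^k=(g/n)^{\Omega(n)}$.

For (1), use $G_H$ and $G_H^-$ with $H=H^+_{k,m}$. By Lemmas 4–6, they are root-free 2FMTSL grammars with distinct languages, and every tree in the difference has at least $2^{(m-1)^k/4-1}$ nodes.

For (2), let $a_1,\dots,a_h$ be the letters of $H_{k,m}$. Form a grammar $F$ by adding fresh symbols $a_0,e_0,\dots,e_{h-1},s,s',w$ and the dominance constraints
$$[\rtimes s\mid a_0],\quad[a_is'\mid e_i],\quad[\rtimes e_i\mid a_{i+1},w],\quad[ws\mid\varnothing],\quad[sw\mid\varnothing]\qquad(0\le i<h).$$
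Let $F^-$ also contain $[ss'\mid\varnothing]$.

A branch with $s$ above $s'$ contains no $w$. Above the $s'$ it must therefore contain $a_0$, hence $e_0$, hence $a_1$, and so on up to $a_h$. By Lemma 3 it has at least $(m-1)^k/2$ nodes. Such a branch exists: take $\kappa ss'$, where $\kappa=a_0\,\omega\,e_0\cdots e_{h-1}$ and $\omega$ is full for $H_{k,m}$.

It remains to see that both grammars are strong 2FMTSL grammars. No factor is banned twice. Free root factors are attested by single nodes, and root blockers by the chains $a_0s$, $a_{i+1}e_i$ and $we_i$. All other constraints are simple. So we need only a context for each free factor $x\lhd y$ or $x\prec y$, and for each chain $x\sigma y$ with $\sigma$ a blocker for $x\lhd y$.

If the pattern contains no $s$, place it below $w$. Otherwise it has just two nodes. Place it below $a_0$ if it contains one of $a_1,\dots,a_h$, and below $\kappa$ if not. Each resulting tree is well-formed. ∎

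The upper bound in (1) uses neither condition of Definition 1. At this scale, then, the two conditions save no data compared with arbitrary conjunctions of constraints. The lower bound in (2) uses only dominance, so it also holds for string grammars with one tier per banned bigram. Negative examples would not remove either lower bound, since one of the two samples must still contain a tree on which the languages differ.

## 6 Deciding Tier-Element Independence

Definition 1 refers to the language of a grammar, so it cannot simply be read off the constraints. Plans let us determine how hard it is to check.

**Lemma 10.** *For every language in EXPTIME there is a polynomial-time map from inputs to simple word grammars $H$ such that members yield an $H$ with a plan without blanks, and non-members yield an $H$ with no plan.*

*Proof.* Take an alternating polynomial-space machine for the language [3]. Assume that it has binary universal branching, a unique accepting combination of state and head position, and a non-accepting initial configuration. Describe configurations by *registers*: one for the state and head position, and one for each tape cell.

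An *action* $a$ requires given values of two registers and has two *outcomes* $a_l,a_r$, which overwrite them. A universal step is one action. Each existential move is an action whose outcomes have the same effect. Inductively, a configuration is *winning* if it accepts, or if some applicable action has two winning outcomes. The input is a member exactly if the initial configuration is winning.

*Encoding plays.* Let a letter $\iota$ write the initial values of all registers, and let $\phi$ require the accepting value. A play is written as a word of the form
$$\iota\,\bigl(a\,p\,q\,l\,a_l\ \big|\ a\,p\,q\,r\,a_r\bigr)^*\,\phi,\tag{$*$}$$
where $a$ ranges over actions. With one more letter $\#$, let $H_0$ consist of:

- $[\iota\#\mid\varnothing]$ and $[\phi\iota\mid\varnothing]$;
- $[xy\mid\text{all other letters}]$ for distinct $x,y\ne\#$ such that $xy$ occurs in no word of the form $(*)$;
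- $[ay\mid\#,\text{ all actions other than }a]$ when $a$ is an action and $y$ is an outcome of another action;
- $[xy\mid\#,\text{ all other letters writing }V]$ when $x$ writes a value to register $V$ and $y$ requires a different one.

In a full word, the suffix from the first $\iota$ contains $\phi$ but no $\#$. Up to immediate repetitions of letters, it therefore has the form $(*)$ and describes a legal play ending in acceptance.

Suppose the initial configuration is winning. Write out a finite winning strategy as a tree rooted in $\iota$, with daughters $l,r$ under each $q$. Above it put a chain listing $l$, $r$, all actions and all outcomes, each followed by $\#$. This is a plan for $H_0$ without blanks.

Conversely, take any plan. We show, from the leaves upwards, that the configuration reached is winning at each $\iota$-node and at each outcome node below an $\iota$. Follow a branch through the node, ignoring blanks and repetitions. If $\phi$ comes next, the configuration accepts. Otherwise an applicable action $a$ and a $p$-node come next. By (P2), the leftmost branch from that $p$-node continues with $q\,l\,a_l$. By (P3), the rightmost branch from this $q$ continues with $r\,a_r$. Both outcomes are winning by induction.

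*Making the grammar simple.* Every constraint $[xy\mid B]$ of $H_0$ has $x\neq y$. Replace it by two private switches $X,Y$. Let $x$ test $(X,Y)=(1,0)$, let $y$ test $(X,Y)=(0,1)$, and put a gate on $(X,Y)$ with $K_0=B$ and $K_1=\varnothing$. Let $H$ be the simple grammar from Lemma 2.

In any run, a letter of $B$ lies between each $x$ and each later $y$. So a plan for $H$ is a plan for $H_0$, with switch letters as blanks.

Conversely, take a plan for $H_0$ without blanks. For each constraint, replace every $x$-node by the chain $X^1xX^0$ and every $y$-node by $Y^1yY^0$. The tests hold, the gates hold by Lemma 1, and every branch uses every letter. Conditions (P2) and (P3) are unaffected, so this is a plan for $H$ without blanks. ∎

**Theorem 2.** *Deciding whether a grammar is a 2FMTSL grammar is EXPTIME-complete. So is deciding whether two grammars are equivalent. Both problems remain hard for root-free grammars satisfying constraint uniqueness.*

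*Proof.* By Lemma 8, the 2-paths of $L(G)$ can be listed in exponential time. They determine whether Definition 1 holds and which constraints are true of $L(G)$. This gives both upper bounds.

For hardness, take $H$ from Lemma 10. The grammars $G_H$ and $G_H^-$ satisfy constraint uniqueness, since that part of the proof of Lemma 6 does not use a plan.

For a member, Lemma 6 shows that $G_H$ is a 2FMTSL grammar and that the two languages differ. For a non-member, Lemma 5 shows that there is no critical tree. The languages then coincide, and independence fails for $G_H$ because $s\prec s'$ has blockers but no intervener sets. EXPTIME is closed under complement, so both problems are hard. ∎

## 7 Conclusion

A representative sample for a 2FMTSL language needs only $O(n^3)$ trees, and MT2SLIA runs in time polynomial in its input. One of those trees, however, may have to be doubly exponential in size, and no other learner can do without it. Disallowing blockers that work only in groups removes exactly one exponential. Disallowing root constraints as well restores the cubic bound of [12].

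These are worst-case results, and our grammars are not proposed as analyses of any language. They show that efficient learning of syntactic tiers needs a further assumption about how constraints interact. Root constraints are used to make movers find landing sites, so banning them is too strong for syntax. A next step is to find a condition that admits such constraints while keeping their witnesses small.
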